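# UNIFORM DETERMINANTAL POINT PROCESSES AND EQUAL PRINCIPAL MINORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A heuristic for sparse linear regression based on hyperbolic polynomials averages over sets of $k$ columns, weighted by their squared volume. We ask when this average is uniform: how many vectors in $\mathbb{R}^m$ can have the property that any $k$ of them span the same nonzero volume? For $k=2$, equiangular lines give order $m^2$ vectors. We show that for $m\ge 103$ the answer is exactly $2m-2$ when $k=3$, and exactly $m+1$ for every $4\le k\le m$. The proof classifies the real $n\times n$ positive semidefinite matrices whose $k\times k$ principal minors are equal and nonzero, for all $3\le k\le n-53$. We give applications to elementary symmetric polynomials, to sparse regression, and to simplices whose faces have equal volume.

## 1. Introduction

The sparse linear regression problem asks for the $k$ columns of a matrix $A\in\mathbb{R}^{m\times n}$ that best explain a vector $b$. Shu [12] showed that a hyperbolic relaxation of this problem computes the expected least squares error under the *truncated determinantal point process* (tDPP),

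$$\Pr(S)\propto\det(A^\intercal A|_S),\qquad S\in\binom{[n]}{k}.$$

Here, $X|_S$ is the principal submatrix of $X$ indexed by $S$. To compare exact computation with sampling, [12, Remark 2.2] considers matrices for which all of these determinants are equal, so that the tDPP is uniform. We ask which matrices these are, and whether they can have many more columns than rows, as in compressed sensing.

Call a real positive semidefinite (PSD) matrix $G$ *$k$-equivolume* if all of its $k\times k$ principal minors have the same positive value. For $2\le k\le m$, define

$$N_k(m)=\max\{n : A^\intercal A\text{ is $k$-equivolume for some }A\in\mathbb{R}^{m\times n}\}.$$

By rescaling columns, the same number governs all tDPPs of the form $\Pr(S)\propto\prod_{i\in S}w_i$ with $w_i>0$.

The two ends of the range of $k$ are classical. Equiangular lines give $2$-equivolume matrices, so $N_2(m)$ has order $m^2$, by de Caen's construction [4] and Gerzon's linear independence argument [9]. At the other end, the three-term Plücker relation gives $N_m(m)=m+1$. We will show that for $m\ge103$,

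$$N_k(m)=\begin{cases}2m-2&\text{if }k=3,\\ m+1&\text{if }4\le k\le m.\end{cases}$$

Theorem 3.4 gives a larger range of validity. Finitely many pairs $(k,m)$ with $k\ge 3$ remain undecided, and we do not claim that our thresholds are optimal.

These values come from a structure theorem, Theorem 2.7. If $4\le k\le n-53$, then after changing signs, all but two of the columns have a common length and a common inner product. The possible Gram matrices are described by three parameters, up to scale. When $k=3$ there is one further family, built from matchings.

The closest earlier result is due to Blekherman, Dey, Shu and Sun [3, Theorem 2.3]. For $2<k<n-1$, they show that an invertible symmetric matrix whose $k\times k$ principal submatrices are all PSD and singular is diagonally congruent to $kI-J$, where $J$ is the all ones matrix. That is the case in which the common value of the minors is zero. Nonzero values have been studied under stronger hypotheses: Huang and Oeding [7] require equal principal minors of every size, and Attas, Boussaïri and Souktani [1] require the $k\times k$ principal submatrices to share a characteristic polynomial. Both hypotheses force a constant diagonal and off-diagonal entries of constant absolute value. Neither property follows from minors of a single size.

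Our use of Schur complements and inverses to move between values of $k$ follows [3]. The plan of finding a regular simplex and then studying how other vectors attach to it comes from the theory of equiangular lines [2, 9]. In our setting the inner products are not drawn from a given finite set, so finding the simplex needs an algebraic argument.

Section 2 proves the structure theorem, and Section 3 computes $N_k(m)$. The last three sections give the applications.

## 2. The Structure of Equivolume Matrices

We use the matrix determinant lemma, Schur complements and Jacobi's identities for minors, all of which appear in [6]. For matrices of size $q$,

$$\det(I+\beta J)=1+q\beta,\qquad \operatorname{adj}(I+\beta J)=(1+q\beta)I-\beta J. \tag{2.1}$$

If $G$ is $k$-equivolume, we write $\delta$ for the common value of its $k\times k$ principal minors. Its smaller principal minors are positive. The Schur complement $G/p$, with entries $G_{ij}-G_{ip}G_{jp}/G_{pp}$, is $(k-1)$-equivolume.

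*Switching* an index means negating its row and column. Two matrices are *equivalent* if they differ by switching, permuting indices and multiplying by a positive scalar.

### 2.1. Two Families.

Let $1+k\beta>0$. A PSD matrix has *type I* if it has the form

$$G=\begin{pmatrix}H&\gamma\vec1^{\,\intercal}\\ \vec1\gamma^\intercal&I+\beta J\end{pmatrix},$$

where $H$ is $2\times2$, $\gamma\in\mathbb{R}^2$, and for each nonempty $T\subseteq\{1,2\}$, with $q=k-|T|$,

$$(1+q\beta)\det\Big(\big(H-\tfrac{q}{1+q\beta}\gamma\gamma^\intercal\big)\big|_T\Big)=1+k\beta.$$

The left side is $\det(G|_S)$ for any $k$-set $S$ with $S\cap\{1,2\}=T$, so $G$ is $k$-equivolume. Given $\beta$ and $\gamma$, these equations determine $H_{11}$ and $H_{22}$, and leave at most two choices for $H_{12}$.

A PSD matrix has *type II* if $k=3$ and

$$G=I+\beta J-\frac{2\beta}{1+\beta}M,$$

where $M$ is the adjacency matrix of a matching. A triple contains at most one edge of the matching, and its minor is $1+3\beta$ in either case. For example, if $f_0,\dots,f_{m-1}$ is an orthonormal basis, then the $2m-2$ vectors

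$$f_0\pm f_i,\qquad 1\le i\le m-1, \tag{2.2}$$

have Gram matrix $I+J-M$ with $M$ a perfect matching.

### 2.2. Regular Sets.

A set of indices $C$ is *regular* if $G|_C$ is equivalent to $I+\beta J$ for some $\beta$.

**Lemma 2.1.** *Let $u\in\mathbb{R}^C$, $2\le q\le|C|-2$ and $(\lambda,\mu)\ne(0,0)$. Suppose that*

$$\lambda\sum_{i\in S}u_i^2+\mu\Big(\sum_{i\in S}u_i\Big)^2$$

*is the same for all $q$-sets $S\subseteq C$. If $\mu\neq0$, then all but at most one of the $u_i$ are equal. If $\mu=0$, then all of the $|u_i|$ are equal.*

*Proof.* If $\mu=0$, compare sets that differ in one element. Otherwise, take distinct $i,i',j,j'$ and fix $q-2$ other elements. Complete these to a $q$-set with one of $i,i'$ and one of $j,j'$. The alternating sum of the four values is $2\mu(u_i-u_{i'})(u_j-u_{j'})$, so there are no two disjoint pairs of unequal entries.

Thus if $u_i\ne u_{i'}$, the remaining entries, of which there are at least two, have a common value. For the same reason, $u_i$ and $u_{i'}$ cannot both differ from this value. □

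**Lemma 2.2.** *Let $G$ be $k$-equivolume with $k\ge3$. If $G/p$ has a regular set of size $k+2$, then $G$ has a regular set of size $k+1$.*

*Proof.* Call the set $C$. After switching and scaling, $G|_C=I+\beta J+uu^\intercal$ for some $u$. For $k$-sets $S\subseteq C$,

$$\delta=\det(G|_S)=(1+k\beta)\Big(1+\sum_{i\in S}u_i^2\Big)-\beta\Big(\sum_{i\in S}u_i\Big)^2.$$

Apply Lemma 2.1. If $\beta\ne0$, then $u$ is constant on $k+1$ indices. If $\beta=0$, switching makes $u$ constant. □

### 2.3. Finding a Regular Set When $k=3$.

In this subsection $G$ is $3$-equivolume, and $d_{ij}=\det(G|_{\{i,j\}})$.

**Lemma 2.3.** *Suppose that $G$ has no regular set of size $4$, and fix an index $p$.*

*(a) At most $18$ indices $i\ne p$ have the same value of $d_{pi}$.*

*(b) At most $6$ indices $i\neq p$ have the same pair $(G_{ii},|G_{pi}|)$.*

*Proof.* (a) On $19$ such indices, $G/p$ has constant diagonal and constant $2\times2$ principal minors. Its off-diagonal entries are therefore $\pm r$ for some $r$. Switch so that the first index has entry $r$ with each of the other $18$. The Ramsey number $R(4,4)$ is $18$, so four of these have all mutual entries equal. Together with the first index, switched if necessary, they form a regular set of size $5$ for $G/p$. Lemma 2.2 gives a contradiction.

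(b) Take seven such indices, and switch so that the $G_{pi}$ are equal. As in (a), the off-diagonal entries of $G$ on these indices take at most two values $\xi\ne\xi'$. Both occur, since the set is not regular. If $g$ is the common diagonal entry, then $|\xi|,|\xi'|<g$.

If $\xi'=-\xi$, equality of the $3\times3$ minors says that the product of the signs around a triangle is a constant $\sigma$. Switch so that the edges at one index have sign $\sigma$. Then every edge has sign $\sigma$, and the set is regular.

Otherwise, the minors of triangles with entries $(\xi,\xi,\xi)$ and $(\xi,\xi',\xi')$ differ by $2(\xi-g)(\xi^2-\xi'^2)\ne0$. So these two patterns do not both occur, and the same holds with $\xi,\xi'$ exchanged. There is a monochromatic triangle, say $(\xi,\xi,\xi)$. The graph of $\xi'$-edges is then a disjoint union of at least three cliques. A clique with three vertices would produce both $(\xi',\xi',\xi')$ and $(\xi',\xi,\xi)$. Hence there are at least four cliques, and choosing one index from each gives a regular set. □

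The next proof uses a standard fact from Kummer theory: adjoining to $\mathbb{C}(z)$ the square roots of $j$ linear polynomials with distinct roots gives an extension of degree $2^j$.

**Lemma 2.4.** *If $n\ge56$, then $G$ has a regular set of size $4$.*

*Proof.* Suppose not. We first find a triple whose three values $d_{ij}$ are distinct. Fix $p$. By Lemma 2.3(a), at least $(n-1)(n-19)/2$ pairs $\{i,j\}$ have $d_{pi}\ne d_{pj}$. If the desired triple does not exist, each such pair can be assigned to an endpoint $i$ with $d_{ij}=d_{ip}$. By Lemma 2.3(a) applied at $i$, each index receives at most $17$ pairs. This gives $n\le53$, a contradiction.

Label the triple $0,1,2$ and scale so that $G_{00}=1$. Put $R=G/0$, $x_i=G_{0i}$ and $d_i=d_{0i}=R_{ii}$, so that

$$R_{ij}^2=d_id_j-\delta\qquad(i\ne j).$$

Since $n-1>3\cdot18$, there are indices $3,4$ such that $d_1,d_2,d_3,d_4$ are distinct.

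Introduce variables $x,z,\rho_1,\dots,\rho_4$. For $j\in\{2,3,4\}$, let $\Gamma_j$ be the symmetric matrix obtained by bordering $G|_{\{0,1,j\}}$ with the column $(x,\ \rho_1+x_1x,\ \rho_j+x_jx)^\intercal$ and the diagonal entry $z+x^2$. Let $q_j+\delta$ be the principal minor of $\Gamma_j$ that omits index $0$. For any further index $v$, substituting $x=x_v$, $z=d_v$, $\rho_i=R_{iv}$ turns $\Gamma_j$ into $G|_{\{0,1,j,v\}}$. These values therefore satisfy

$$\rho_i^2=d_iz-\delta,\qquad q_j=0. \tag{2.3}$$

The polynomial $q_j$ is $d_{1j}z-\delta$ plus a quadratic form in $(x,\rho_1,\rho_j)$. The coefficient of $x^2$ is $\delta$, and the part that is odd in $\rho_j$ is

$$2\rho_j\big(G_{1j}\rho_1+(G_{1j}x_1-G_{11}x_j)x\big). \tag{2.4}$$

Now regard $z$ as transcendental, set $\rho_i=\sqrt{d_iz-\delta}$, and view each $q_j$ as a quadratic in $x$. We claim that $q_2$ is irreducible over $F=\mathbb{C}(z,\rho_1,\rho_2)$.

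Let $t=\det\Gamma_2$. Taking the Schur complement at $0$ shows that $t\in F$. Let $(L_0,L_1,L_2)^\intercal$ be $\operatorname{adj}(G|_{\{0,1,2\}})$ times the border column. Then $L_0-\delta x\in F$, and $(L_1,L_2)^\intercal=\operatorname{adj}(R|_{\{1,2\}})(\rho_1,\rho_2)^\intercal$. The Desnanot–Jacobi identity for $\Gamma_2$ gives

$$L_1^2=\delta^2-d_2t,\qquad L_2^2=\delta^2-d_1t,\qquad \delta q_2=L_0^2-(\delta^2-d_{12}t).$$

Since $R|_{\{1,2\}}$ is invertible, $F=\mathbb{C}(t,L_1,L_2)$, and in particular $t$ is transcendental. The positive numbers $d_1,d_2,d_{12}$ are distinct, so $\delta^2-d_{12}t$ is not a square in $F$. This proves the claim.

The quadratic extensions $F(\rho_3)$ and $F(\rho_4)$ are different, so $q_2$ remains irreducible over one of them, say $F(\rho_3)$. Moreover $q_2\ne q_3$. Indeed, equality would make (2.4) vanish for both $j=2$ and $j=3$. This forces $G_{1j}=x_j=0$, hence $R_{1j}=0$, and so $d_1d_2=\delta=d_1d_3$, which is false.

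As $q_2$ and $q_3$ have the same leading coefficient, they are coprime over $F(\rho_3)$. The norm of their resultant is then a nonzero polynomial in $z$. It follows that the system (2.3), with $i\in\{1,2,3\}$ and $j\in\{2,3\}$, has finitely many complex solutions.

Eliminating $z=(\rho_1^2+\delta)/d_1$ leaves four quadratic equations in $(x,\rho_1,\rho_2,\rho_3)$. By Bézout's theorem they have at most $16$ solutions. The solutions are closed under negation, and the origin is not among them because $d_1\neq d_2$. So $(G_{vv},|G_{0v}|)=(z+x^2,|x|)$ takes at most $8$ values for $v\notin\{0,1,2,3\}$. Lemma 2.3(b) now gives $n\le4+8\cdot6=52$, a contradiction. □

### 2.4. Extending a Regular Set.

In this subsection $G$ is $k$-equivolume with $k\ge3$, and $G|_C=I+\beta J$ for some $C$ with $|C|\ge k+1$. Thus $\delta=1+k\beta$. For $p\notin C$ and any $(k-1)$-set $S\subseteq C$,

$$\delta=(1+(k-1)\beta)\Big(G_{pp}-\sum_{i\in S}G_{pi}^2\Big)+\beta\Big(\sum_{i\in S}G_{pi}\Big)^2. \tag{2.5}$$

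**Lemma 2.5.** *If $\beta=0$, then $G$ is equivalent to a matrix of type I.*

*Proof.* Take $C$ maximal with $G|_C=I$. By (2.5) and Lemma 2.1, each $p\notin C$ has a number $\gamma_p$ such that $|G_{pi}|=\gamma_p$ for all $i\in C$, and $G_{pp}=1+(k-1)\gamma_p^2$. Maximality gives $\gamma_p>0$.

For distinct $p,q\notin C$ and a $(k-2)$-set $Q\subseteq C$, the equation $\det(G|_{Q\cup\{p,q\}})=1$ reads

$$\Big(G_{pq}-\sum_{i\in Q}G_{pi}G_{qi}\Big)^2=\gamma_p^2\gamma_q^2+\gamma_p^2+\gamma_q^2. \tag{2.6}$$

If $G_{pi}G_{qi}$ took both signs on $C$, exchanging one element of a suitable $Q$ would change the bracket by $2\gamma_p\gamma_q$. This is impossible, because the bracket has constant absolute value larger than $\gamma_p\gamma_q$. After switching, we therefore have $G_{pi}=\gamma_p$ for all $p\notin C$ and $i\in C$.

It remains to rule out three indices $1,2,3$ outside $C$. Put $w_i=\gamma_i^{-2}$. By (2.6), $G_{12}=\gamma_1\gamma_2(k-2+r_3)$ with $r_3^2=1+w_1+w_2$, and we define $r_1,r_2$ cyclically. Take the Schur complement with respect to $k-3$ elements of $C$, and divide row and column $i$ by $\gamma_i$. We obtain

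$$0=\det\begin{pmatrix}w_1+2&r_3+1&r_2+1\\ r_3+1&w_2+2&r_1+1\\ r_2+1&r_1+1&w_3+2\end{pmatrix}-w_1w_2w_3=\prod_{\text{cyclic}}(1+r_1-r_2-r_3).$$

The factorization follows by substituting $2w_1=r_2^2+r_3^2-r_1^2-1$ and its cyclic shifts. We may thus assume that $r_1=r_2+r_3-1$. Then

$$w_1=-(r_2-1)(r_3-1),\qquad w_2=(r_3-1)(r_2+r_3),\qquad w_3=(r_2-1)(r_2+r_3).$$

So $w_1w_2w_3\le0$, a contradiction. □

**Lemma 2.6.** *If $\beta\ne0$, then $G$ is equivalent to a matrix of type I or type II.*

*Proof.* By (2.5) and Lemma 2.1, each $p\notin C$ has a number $s_p$ such that $G_{pi}=\beta s_p$ for all but at most one $i\in C$. Set $s_i=1$ for $i\in C$. Let $\nu=k+1/\beta=\delta/\beta$. Either $\nu>k$ or $\nu<0$, so $\nu(\nu-2)>0$. Define $E$ and $Y$ by

$$G=I+E+\beta ss^\intercal,\qquad \nu Y+(\nu-2)E=2(I-ss^\intercal). \tag{2.7}$$

*The equations for $E$.* We have $E|_C=0$, and each row outside $C$ has at most one nonzero entry in the columns of $C$. So for any $T$ with $|T|\le k$, there is a set $Q\subseteq C\setminus T$ of size $k-|T|$ such that $E$ vanishes on $T\times Q$. With $W=(I+E)|_T$, the matrix determinant lemma turns $\det(G|_{T\cup Q})=\delta$ into

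$$(\nu-|T|)\det W+s_T^\intercal\operatorname{adj}(W)s_T=\nu.$$

Since $|T|\det W=\operatorname{tr}(W\operatorname{adj}W)$ and $I+E-ss^\intercal=\frac\nu2(Y+E)$, this says

$$2\det\big((I+E)|_T\big)-\frac{d}{d\epsilon}\det\big((I+E+\epsilon(Y+E))|_T\big)\Big|_{\epsilon=0}=2.$$

Expand both terms using $\det((I+X)|_T)=\sum_{U\subseteq T}\det(X|_U)$. By induction on $|T|$, the contribution of each nonempty subset vanishes. That is,

$$\operatorname{tr}\big(Y|_T\operatorname{adj}(E|_T)\big)=(2-|T|)\det(E|_T)\qquad(1\le|T|\le k). \tag{2.8}$$

Write $h_i=E_{ii}$. The cases $|T|=1,2$, together with (2.7), give

$$Y_{ii}=h_i,\qquad(\nu-1)h_i=1-s_i^2,\qquad E_{ij}Y_{ij}=h_ih_j. \tag{2.9}$$

For any three indices, labelled $1,2,3$, the case $|T|=3$ becomes

$$E_{12}E_{13}E_{23}+\sum_{\text{cyclic}}Y_{23}E_{12}E_{13}=h_1h_2h_3+\sum_{\text{cyclic}}h_1E_{23}^2. \tag{2.10}$$

Join distinct indices $i,j$ by an edge when $E_{ij}\ne0$. We show that this graph is a matching.

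*There is no triangle.* Suppose that $1,2,3$ form one. Multiplying (2.10) by $E_{12}E_{13}E_{23}$ and using (2.9) gives

$$\prod_{\text{cyclic}}(E_{12}E_{13}-h_1E_{23})=0.$$

So we may assume that $E_{12}E_{13}=h_1E_{23}$. Then $h_1\ne0$, and (2.9) gives $Y_{12}Y_{13}=h_1Y_{23}$.

Put $\kappa=\nu(\nu-2)/4>0$ and $D_j=Y_{1j}-E_{1j}$ for $j=2,3$. By (2.7),

$$(\nu-1)E_{1j}=-s_1s_j-\tfrac\nu2D_j,\qquad(\nu-1)Y_{1j}=-s_1s_j+\tfrac{\nu-2}2D_j.$$

Substitute these into $E_{1j}Y_{1j}=h_1h_j$, and into $(\nu-2)E_{12}E_{13}+\nu Y_{12}Y_{13}=-2h_1s_2s_3$. The results are

$$\kappa D_j^2-s_1s_jD_j-s_j^2=s_1^2-1\quad(j=2,3),\qquad \kappa D_2D_3+s_2s_3=0.$$

The last equation says that the two vectors $(\sqrt\kappa D_j,s_j)\in\mathbb{R}^2$ are orthogonal. The first two say that a traceless quadratic form takes the same value $s_1^2-1$ on both, and this value is nonzero because $h_1\ne0$. But a traceless form on $\mathbb{R}^2$ takes opposite values on orthogonal unit vectors, a contradiction.

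*There is no induced path with two edges.* Suppose that $E_{12},E_{13}\ne0$ and $E_{23}=0$. Then $h_2h_3=0$, say $h_3=0$, so that $s_3^2=1$ and $Y_{13}=0$. By (2.7),

$$(\nu-2)E_{13}=-2s_1s_3,\qquad \nu Y_{23}=-2s_2s_3.$$

In particular, $s_1\ne0$. Equation (2.10) reduces to $Y_{23}E_{12}=h_2E_{13}$, or equivalently $(\nu-2)s_2E_{12}=\nu h_2s_1$. By (2.9), $s_2$ and $h_2$ are not both zero, so neither is zero. Hence

$$(\nu-2)E_{12}=\nu h_2s_1/s_2,\qquad \nu Y_{12}=(\nu-2)h_1s_2/s_1.$$

These two quantities sum to $-2s_1s_2$ by (2.7). Eliminating $h_1,h_2$ with (2.9) gives $\nu/s_2^2+(\nu-2)/s_1^2=0$. This is impossible, since $\nu$ and $\nu-2$ have the same sign.

*The remaining cases.* The graph is now a matching. Suppose that some index, say $3$, has $h_3\ne0$. By (2.9), every other index with $h_i\ne0$ is adjacent to $3$. An edge $\{1,2\}$ avoiding $3$ would then have $h_1=h_2=0$, and (2.10) would give $h_3E_{12}^2=0$. So $E$ is supported on a $2\times2$ principal block. Outside that block $s_i^2=1$, and switching to $s_i=1$ shows that $G$ has type I.

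Otherwise all $h_i$ vanish, and we switch so that $s=\vec1$. On each edge $Y_{ij}=0$, so $E_{ij}=-2/(\nu-2)$. If $k=3$, this is type II. If $k\ge4$, there cannot be two edges: on their union $T$, the left side of (2.8) vanishes and the right side does not. So $G$ has type I. □

### 2.5. The Classification.

**Theorem 2.7.** *Let $3\le k\le n-53$. A real $n\times n$ PSD matrix is $k$-equivolume if and only if it is equivalent to a matrix of type I or, when $k=3$, of type II.*

*Proof.* We have seen that both types are $k$-equivolume. For the converse, Lemmas 2.5 and 2.6 show that it suffices to find a regular set of size $k+1$. We induct on $k$, the case $k=3$ being Lemma 2.4.

For $k\ge4$, the inductive hypothesis applies to $G/p$. In type I, this matrix has a regular set of size $n-3\ge k+2$. In type II we have $k=4$, and deleting one end of each edge leaves a regular set of size at least $(n-1)/2\ge6$. Lemma 2.2 applies in both cases. □

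Some gap between $k$ and $n$ is necessary. For example, every positive definite matrix whose inverse has constant diagonal is $(n-1)$-equivolume.

## 3. Underdetermined Systems

We first read off the coranks of the two families. We then treat values of $k$ close to $n$, which Theorem 2.7 does not cover.

**Lemma 3.1.** *A matrix of type I or II has corank at most $1$, unless it equals $I+J-M$ for a matching $M$. If $M$ has $j\ge1$ edges, then $I+J-M$ has corank $j-1$.*

*Proof.* In type I, every vector supported on $\{3,\dots,n\}$ with sum zero is fixed by $G$. Kernel vectors are orthogonal to these, so they are constant on $\{3,\dots,n\}$. Corank at least $2$ would give a nonzero kernel vector supported on $\{1,2\}$, contradicting $\det H>0$.

In type II, the eigenvalues of $G-\beta J$ are among $1$, $\frac{1+3\beta}{1+\beta}$ and $\frac{1-\beta}{1+\beta}$. So $G$ has corank at most $1$ unless $\beta=1$. In that case $G$ is the sum of the PSD matrices $I-M$ and $J$, whose kernels meet in dimension $j-1$. □

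Let $e_j$ denote the $j$th elementary symmetric polynomial.

**Lemma 3.2.** *If $m\ge12$ and $k\le m\le k+2$, there is no $k$-equivolume matrix of size $m+2$ and rank $m$.*

*Proof.* Suppose that $G$ is one, and put $n=m+2$. For $y\in\mathbb{R}^n$, the coefficient of $\epsilon^{n-k}$ in $\det(G+\epsilon\operatorname{diag}(y))$ is $\delta e_{n-k}(y)$.

Decompose $\mathbb{R}^n=\operatorname{im}G\oplus\ker G$. Let $G_1$ be the nonzero block of $G$, and let $Y_{11},Y_{12},Y_{22}$ be the blocks of $\operatorname{diag}(y)$. If $Y_{22}=0$, then

$$\det(G+\epsilon\operatorname{diag}(y))=\epsilon^4\det(G_1)\det(Y_{12}^\intercal G_1^{-1}Y_{12})+O(\epsilon^5).$$

For such $y$ we obtain $e_2(y)=0$, $e_3(y)=0$ or $e_4(y)\ge0$, according as $n-k$ is $2$, $3$ or $4$.

The conditions $Y_{22}=0$ and $\sum_iy_i=0$ define a subspace of codimension at most $4$. The orthogonal projection onto it has a diagonal entry at least $1-4/n\ge5/7$. So the subspace contains a unit vector $y$ with some $y_i\ge\sqrt{5/7}$. Newton's identities give

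$$e_2(y)=-\tfrac12,\qquad e_3(y)=\tfrac13\sum_iy_i^3>0,\qquad e_4(y)=\tfrac18\Big(1-2\sum_iy_i^4\Big)<0.$$

This excludes all three cases. □

**Lemma 3.3.** *If $k\ge53$ and $m\ge k+3$, there is no $k$-equivolume matrix of size $m+2$ and rank $m$.*

*Proof.* Write such a matrix as the Gram matrix of $(B,\ Bu,\ Bv)$, with $B\in\mathbb{R}^{m\times m}$ invertible. Put $Q=(B^\intercal B)^{-1}$ and $r=m-k$. Jacobi's complementary minor identity shows that $Q$ is $r$-equivolume, and $3\le r\le m-53$. By Theorem 2.7, after switching and scaling, $Q|_C=I+\beta J$ for some $C$ of size $r+4$.

For $T\subseteq[m]$, project the columns of $B$ in $T$ away from the span of its other columns. The resulting vectors have Gram matrix $(Q|_T)^{-1}$. Consequently, the columns outside $T$ together with $Bu$ have Gram determinant

$$\det(B^\intercal B)\;u_T^\intercal\operatorname{adj}(Q|_T)u_T.$$

This is constant over sets $T\subseteq C$ of size $r+1$, and the same holds for $v$. We apply (2.1) and Lemma 2.1.

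If $\beta\ne0$, then $u$ and $v$ are both constant on some $r+2$ indices of $C$.

If $\beta=0$, then $|u_i|$ and $|v_i|$ are constant on $C$. Using both extra columns shows that $\|u_T\|^2\|v_T\|^2-(\sum_{i\in T}u_iv_i)^2$ is constant over sets $T\subseteq C$ of size $r+2$. By Lemma 2.1, all but at most one of the products $u_iv_i$, $i\in C$, are equal.

In either case, $u_T$ and $v_T$ are linearly dependent for some $T$ of size $r+2$. Then $Bu$, $Bv$ and the $k-2$ columns of $B$ outside $T$ are linearly dependent, contradicting $\delta>0$. □

**Theorem 3.4.** *(a) If $m\ge29$, then $N_3(m)=2m-2$, and every extremal Gram matrix is equivalent to that of (2.2).*

*(b) Let $4\le k\le m$. If $m\ge k+51$ or $k\ge53$, then $N_k(m)=m+1$. In particular, this holds whenever $m\ge103$.*

*Proof.* (a) The vectors (2.2) give the lower bound. Suppose that there are $n\ge2m-2\ge56$ vectors. By Theorem 2.7 and Lemma 3.1, their Gram matrix is equivalent to $I+J-M$, where $M$ has $j$ edges and $n-m\le j-1\le n/2-1$. So $n=2m-2$ and the matching is perfect.

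(b) The matrix $I-\frac1{m+1}J$ of size $m+1$ has rank $m$ and is $k$-equivolume, which gives the lower bound. A configuration of $m+2$ vectors would have corank at least $2$. If $m\ge k+51$, this contradicts Theorem 2.7 and Lemma 3.1. If $k\ge53$, keep a basis of the span and two further vectors. The rank is at least $k$, so Lemma 3.2 or Lemma 3.3 gives a contradiction. □

**Remark 3.5.** *The real field is essential. If $K$ is a skew-symmetric conference matrix of order $2m\ge8$, then $I+\mathrm{i}K/\sqrt{2m-1}$ is Hermitian and PSD of rank $m$. Its $3\times3$ principal minors all equal $1-3/(2m-1)$.*

## 4. Connections to Hyperbolic Polynomials

Let $c_k^m(X)$ be the sum of the $k\times k$ principal minors of a real symmetric $m\times m$ matrix $X$. This hyperbolic polynomial defines the relaxation in [12]. Its open hyperbolicity cone $\Lambda$ is the component of $\{c_k^m\ne0\}$ containing $I$.

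Kummer, Plaumann and Vinzant [8] showed that for $2\le k\le n$, the polynomial $e_k(z_1,\dots,z_n)$ has a definite real symmetric determinantal representation only if $n\le k+1$. Since $c_k^k=\det$, we can ask what is gained by allowing $c_k^m$ with $m>k$.

**Theorem 4.1.** *Let $3\le k\le\min(m,n)$. There are real symmetric $m\times m$ matrices $X_1,\dots,X_n$ with*

$$c_k^m\Big(\sum_iz_iX_i\Big)=e_k(z),\qquad\sum_iX_i\in\Lambda,$$

*if and only if $n\le N_k(m)$.*

*Proof.* If $X_i=a_ia_i^\intercal$, the Cauchy–Binet formula shows that the left side is $\sum_{|S|=k}\det(A^\intercal A|_S)\prod_{i\in S}z_i$. A PSD matrix of rank at least $k$ lies in $\Lambda$. So it suffices to prove that every representation has this form.

For a hyperbolic polynomial $p$, the degree of $t\mapsto p(P+tX)$ is the same for all $P$ in the open hyperbolicity cone [11]. For $X=X_i$ and $P=\sum_jX_j$, this degree is $1$. Hence

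$$c_k^m(I+tX_i)=\sum_{j=0}^k\binom{m-j}{k-j}c_j^m(X_i)t^j$$

has degree $1$, and $c_2^m(X_i)=c_3^m(X_i)=0$. Newton's identities give $|\operatorname{tr}X_i^3|=(\operatorname{tr}X_i^2)^{3/2}$, so $X_i$ has rank one. The ray $P+tX_i$, $t\ge0$, avoids the zeros of $c_k^m$ and so stays in $\Lambda$, where the trace is positive. Thus $X_i$ is PSD. □

Diagonal matrices give a representation with $m=n$. For $k\ge4$, in the range of Theorem 3.4, exactly one dimension can be saved. For $k=3$, about half of the dimensions can be saved.

## 5. Sparse Regression Under a Uniform tDPP

We return to the matrices considered in [12, Remark 2.2]. Let $a_i$ be the columns of $A$, and let $\ell(A_S,b)$ be the least squares error of $b$ against the columns in $S$. For these matrices, an optimal subset can be found by sorting.

**Corollary 5.1.** *Let $4\le k\le n-53$, and suppose that the tDPP of $A$ is uniform. Normalize $A^\intercal A$ to have type I, and sort the indices $3,\dots,n$ by $a_i^\intercal b$. Then $\ell(A_S,b)$ is minimized over $k$-sets by the union of a subset of $\{1,2\}$, an initial segment and a final segment. There are at most $4(k+1)$ such sets.*

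*Proof.* With $y=A^\intercal b$, we have

$$\ell(A_S,b)=\|b\|^2-y_S^\intercal(A^\intercal A|_S)^{-1}y_S.$$

Exchanging a selected index $j\ge3$ for an unselected index $j'\ge3$ leaves the matrix in this formula unchanged, and replaces $y_j$ by $y_{j'}$. The expression is strictly concave in $y_j$. So in an optimal set, among the indices $3,\dots,n$, no selected value lies strictly between two unselected values. After exchanging indices with tied values, the unselected indices form an interval. □

## 6. Simplices with Faces of Equal Volume

Frankl and Maehara [5] proved that a simplex of dimension at least $4$ is regular if its triangles have equal areas. The analogous statement fails for faces of higher dimension; see McMullen [10]. We do not claim that the nonregular example below is new. The new assertion is that there are no others.

**Corollary 6.1.** *Let $3\le r\le d-53$, and suppose that all $r$-dimensional faces of a $d$-simplex have the same volume. Then, after scaling, either every edge has length $1$, or a single edge has length $\sqrt{(r+1)/(r-1)}$ and all others have length $1$.*

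*Proof.* Let the vertices be $v_0,\dots,v_d$. The Gram matrix $G$ of the vectors $v_i-v_0$ is positive definite and $r$-equivolume. After scaling and relabelling, switching by some signs $\sigma_i$ gives it type I or II.

Let $C$ be a set of size at least $r+3$ on which the switched matrix is $I+\beta J$. The face indexed by an $(r+1)$-set $S\subseteq C$ has squared volume $\vec1^{\,\intercal}\operatorname{adj}(G|_S)\vec1/(r!)^2$. Hence

$$(r+1)(1+(r+1)\beta)-\beta\Big(\sum_{i\in S}\sigma_i\Big)^2=1+r\beta.$$

So $\beta\ne0$, and Lemma 2.1 provides an $S$ on which $\sigma$ is constant. This gives $\beta=1$, and then the equation forces $\sigma$ to be constant on $C$.

In type II, varying $C$ shows that all signs agree, so $G=I+J-M$. By Lemma 3.1, $M$ has at most one edge. We may therefore assume type I, with $C=\{3,\dots,d\}$.

Now $v_0,v_3,\dots,v_d$ form a regular simplex, which we rescale to have unit edges. Each of $v_1,v_2$ is equidistant from $v_3,\dots,v_d$. The volume of the face that it spans with $r$ of these vertices forces this distance to be $1$. So all edges of other lengths lie in the triangle $v_0v_1v_2$. Repeating the argument with $v_3$ in place of $v_0$ puts them in a triangle containing $v_3$. There is therefore at most one such edge.

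An $r$-face containing that edge has two regular facets. Each has squared height $r/(2(r-1))$ over their common face. The volume determines the sine of the angle between them, so the cosine is $\pm1/r$. The squared length of the edge is then $\frac r{r-1}(1\mp\frac1r)$, which is $1$ or $(r+1)/(r-1)$. □
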